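\documentclass{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Rk}{Rank}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\coker}{coker}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Every Additive Submodular Controllability Metric\\ Is a Trace Plus a Log Determinant Plus a Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
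\maketitle

\begin{abstract}
Greedy actuator placement has an approximation guarantee when the controllability metric is submodular. The trace, log determinant and rank of the Gramian have this property, while average control energy and the usual closed-loop costs do not. We show that the three known examples essentially exhaust the possibilities. Consider any monotone metric that adds over decoupled subsystems and is unaffected by orthogonal changes of state and input coordinates. We assume neither continuity nor any relation to the Gramian. If the metric is submodular for all systems, then it is the sum of a weighted trace, a log determinant and a rank, each of an expression that is linear in the actuators. The determinant is taken with respect to a trace on an operator algebra, and the rank with respect to a Sylvester rank function. Conversely, all such sums are submodular. It follows that submodular metrics of this kind are concave, and that no nonnegative cost that depends on the actuator gains is among them.
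\end{abstract}

\section{Introduction}
Choosing a few actuators or sensors in a large dynamical network is a hard combinatorial problem. If the objective is a monotone submodular set function, the greedy algorithm attains at least $1-1/e$ of the best possible improvement \cite{nwf}. Much effort has therefore gone into deciding which control objectives are submodular.

Summers and Lygeros \cite{sl} observed that the trace of the controllability Gramian $W_c$ is modular. Cortesi, Summers and Lygeros \cite{csl,scl} showed that $\log\det W_c$ and $\rk W_c$ are submodular. They also asked whether concavity in $W_c$ suffices, and refuted this with the smallest eigenvalue. They claimed submodularity of $-\tr W_c^{-1}$ as well, but Olshevsky \cite{ols} gave a counterexample. Counterexamples have also been found for Kalman filtering errors \cite{js,zas} and for the linear quadratic regulator (LQR) cost \cite{sum}. The usual remedies are to return to the determinant, or to accept bounds that depend on the instance \cite{sk}; see the survey \cite{dgs}.

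These results treat one metric at a time. They leave open whether some other notion of controllability, perhaps unrelated to the Gramian, has diminishing returns. We settle this for metrics that add over decoupled subsystems. Our main result is that such a metric is submodular if and only if, up to a constant, it is a sum of
\begin{enumerate}
\item a modular term $\sum_{i\in S}\gamma_i$,
\item a log determinant $\log\Det\big(K_0+\sum_{i\in S}K_i\big)$ of positive operators, one for each actuator,
\item the rank of a matrix with one block $a_i$ for each $i\in S$.
\end{enumerate}
The precise statement, Theorem~\ref{thm:main}, concerns a plant together with its parallel copies. The existence of operators $K_i$ that add like Gramians is part of the conclusion. Diminishing returns alone forces the metric to measure the volume of an auxiliary ellipsoid.

The closest earlier work concerns functions $\tr\varphi(W)$ of a single matrix. These are submodular when $\varphi'$ is operator decreasing \cite{ahp,fg,sag}. Pascoe \cite{pas} proved the converse and gave a representation by logarithms. His theorem is the one-variable case of our Theorem~\ref{thm:open}, and we use it along lines. In several noncommuting variables, operator monotone functions with \emph{matrix} values are described in \cite{pal,ptd}. The gradient of a submodular metric is, up to sign, such a function, but those descriptions provide no trace or determinant. We borrow the method of reading positivity from Taylor coefficients \cite{hmv,ptd}, and that of building an operator algebra from tracial moments \cite{had}. To our knowledge, the classification in several variables and the identification of the discontinuous part as a rank are new.

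Section~II defines the class of metrics. Section~III states and proves the classification. Section~IV gives consequences and examples. By duality, everything applies to sensors as well.

\section{Additive Controllability Measures}
\subsection{Linear System Dynamics}
We consider a plant
\[
\dot x=Ax+Bu,\qquad A\in\R^{n\times n},
\]
with a possibly empty matrix $B_0$ of installed actuators and candidate columns $V=\{b_1,\dots,b_M\}$. For stable $A$, the Gramian solves $AW_c+W_cA^T+BB^T=0$. Let $W_0$ and $W_i$ be the Gramians of $B_0$ and $b_i$.

The theorems of \cite{sl,csl} hold for all dynamics and all lists of candidates. Any theorem of this kind applies in particular to $N$ uncoupled copies of a plant, with dynamics $A\otimes I_N$, installed actuators $B_0\otimes I_N$, and candidates
\begin{equation}\label{eq:cand}
b_i\otimes v,\qquad v\in\R^N .
\end{equation}
The actuator \eqref{eq:cand} acts at location $i$ of every copy, with gains given by $v$. Selecting finitely many of these yields
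\begin{equation}\label{eq:BB}
BB^T=B_0B_0^T\otimes I_N+\sum_{i=1}^M b_ib_i^T\otimes X_i ,
\end{equation}
where $X_i$ is the sum of $vv^T$ over the actuators selected at location $i$.

Let $\cP_N$ be the cone of tuples $X=(X_1,\dots,X_M)$ of positive semidefinite $N\times N$ matrices, and let $\cP_N^+$ be its interior. Every $X\in\cP_N$ occurs in \eqref{eq:BB}. Operations and inequalities on tuples are componentwise, and $\I=(I,\dots,I)$. An ordinary subset $S\subseteq V$ corresponds to $N=1$ and the indicator vector of $S$.

\subsection{Admissible Metrics}
Orthogonal changes of input coordinates preserve input energy, so an energy related metric depends on $B$ only through $BB^T$. For a fixed plant it therefore defines functions $F_N(X)$. Any weights that enter the metric are copied along with the plant.

\begin{definition}
A family $F$ of functions $F_N\colon\cP_N\to\R$, $N\ge1$, is an \emph{admissible metric} if
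\begin{itemize}
\item[(A1)] $F_{N+N'}(X\oplus X')=F_N(X)+F_{N'}(X')$,
\item[(A2)] $F_N(UXU^T)=F_N(X)$ for orthogonal $U$,
\item[(A3)] $F_N(X)\le F_N(X')$ whenever $X\preceq X'$.
\end{itemize}
The same definition applies to functions given only on $\cP_N^+$.
\end{definition}

By (A1), decoupled systems contribute separately. Condition (A2) is invariance under the orthogonal change of state $I_n\otimes U$, which fixes the dynamics. By (A3), more actuation never hurts. We often omit the index $N$.

\subsubsection{Gramian metrics}
The Gramian of \eqref{eq:BB} is $W(X)=W_0\otimes I+\sum_iW_i\otimes X_i$. Its trace and rank are admissible. If $W_0\succ0$, so are $\log\det W(X)$ and $-\tr W(X)^{-1}$. If only $W(\I)\succ0$, these two are admissible on $\cP_N^+$.

\subsubsection{Closed-loop metrics}
Let $P$ be the stabilizing solution of
\begin{equation}\label{eq:ric}
A^TP+PA-PBB^TP+C^TC=0 .
\end{equation}
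When $(A,B_0)$ is stabilizable and $(A,C)$ is detectable, the negative LQR cost $-\tr P$ is admissible, as are its weighted versions.

\subsubsection{Metrics outside the class}
The smallest eigenvalue of the Gramian violates (A1). Metrics for amplitude-bounded inputs are not functions of $BB^T$. We do not treat these.

\section{Classification of Submodular Metrics}
\subsection{Submodularity Basics}
\begin{definition}
An admissible metric is \emph{submodular} if
\begin{equation}\label{eq:sub}
F(X+Y+Z)+F(X)\le F(X+Y)+F(X+Z)
\end{equation}
for all $N$, all $X$ in its domain and all $Y,Z\in\cP_N$.
\end{definition}

Every positive semidefinite matrix is a sum of rank-one matrices. Hence \eqref{eq:sub} on $\cP_N$ says exactly that the metric is a submodular set function on every finite list of candidates \eqref{eq:cand}.

\subsection{Traces, Determinants and Ranks}
A \emph{determinant model} consists of a von Neumann algebra $\cM$, possibly zero, with a faithful normal semifinite trace $\tau$, and of positive operators $K_0,\dots,K_M\in\cM$ such that
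\[
K_0+K_1+\dots+K_M=1,\qquad \tau(K_i)<\infty\quad(i\ge1).
\]
We set
\begin{align*}
K(X)&=K_0\otimes I+\textstyle\sum_{i\ge1}K_i\otimes X_i,\\
\log\Det K(X)&=(\tau\otimes\tr)\log K(X).
\end{align*}
This is the determinant of Fuglede and Kadison \cite{fk}. Since $K(X)-1$ is integrable, the value lies in $[-\infty,\infty)$. It is finite and real analytic on $\cP_N^+$, where $K(X)$ is invertible. For a matrix algebra with its usual trace, $\Det$ is the ordinary determinant. The choice $K_i=W(\I)^{-1/2}W_iW(\I)^{-1/2}$ gives $\log\det W(X)$ up to a constant.

A \emph{rank model} consists of a finite-dimensional real algebra $\Lambda$, elements $a_1,\dots,a_M\in\Lambda$, and a nonnegative function $\delta$ on isomorphism classes of finite-dimensional left $\Lambda$-modules. The function $\delta$ must add over direct sums and satisfy
\begin{equation}\label{eq:syl}
\delta(\cY'')\le\delta(\cY)\le\delta(\cY')+\delta(\cY'')
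\end{equation}
for every exact sequence $\cY'\to\cY\to\cY''\to0$. Up to normalization, this is a Sylvester rank function \cite{sch}. Let $a(X)$ be the matrix over $\Lambda$ obtained by stacking the blocks $a_iX_i$. Let $\cR(X)\subseteq\Lambda^N$ be the submodule generated by its rows, and set
\[
\Rk a(X)=\delta(\Lambda^N)-\delta\big(\Lambda^N/\cR(X)\big).
\]
The choice $\Lambda=\R^{n\times n}$, $\delta=\frac1n\dim$, $a_i=W_i$ gives the ordinary rank of $\sum_{i\ge1}W_i\otimes X_i$.

\begin{theorem}\label{thm:main}
An admissible metric on the cones $\cP_N$ is submodular if and only if
\begin{equation}\label{eq:main}
\begin{aligned}
F_N(X)={}&cN+\sum_{i=1}^M\gamma_i\tr X_i\\
&+\log\Det K(X)+\Rk a(X)
\end{aligned}
\end{equation}
for some $c\in\R$, numbers $\gamma_i\ge0$, a determinant model with $\tau(\log K_0)>-\infty$, and a rank model, all independent of $N$.
\end{theorem}

Taking $N=1$ gives the three terms listed in the introduction. We first prove the classification on the open cones. That version also covers metrics that become infinite when controllability is lost.

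\subsection{The Trace and Log Determinant Terms}
\begin{theorem}\label{thm:open}
An admissible metric on the cones $\cP_N^+$ is submodular if and only if
\begin{equation}\label{eq:open}
F_N(X)=cN+\sum_{i=1}^M\gamma_i\tr X_i+\log\Det K(X)
\end{equation}
for some $c\in\R$, numbers $\gamma_i\ge0$ and a determinant model.
\end{theorem}

The proof needs four lemmas. They show that the Taylor coefficients of $F$ at $\I$ are the moments of a positive trace. Throughout, $F$ is admissible and submodular on $\cP_N^+$.

It is convenient to use complex matrices. For a Hermitian tuple $X$, put
\[
F_N(X)=\tfrac12F_{2N}\!\left(\begin{bmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{bmatrix}\right).
\]
By (A1) this agrees with $F$ on real tuples. The extension satisfies (A1), (A3) and \eqref{eq:sub}, and it satisfies (A2) for unitary $U$. In this subsection, tuples in the cones are Hermitian.

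\begin{lemma}\label{lem:line}
Let $X\in\cP_N^+$ and $0\preceq H\preceq X$. Then $\varphi(t)=F(X+tH)$ satisfies, for $t>-1$,
\begin{equation}\label{eq:line}
\varphi(t)=\varphi(0)+\beta t+\int_{(0,1]}\log(1+st)\dif\nu(s),
\end{equation}
where $\beta\ge0$, $\nu\ge0$ and $\int s\dif\nu<\infty$. Moreover,
\begin{equation}\label{eq:bound}
\frac{|\varphi^{(d)}(0)|}{d!}\le2\big(F(X)-F(X/2)\big),\qquad d\ge1.
\end{equation}
\end{lemma}
\begin{proof}
The function $\varphi$ is monotone and midpoint concave, hence continuous and concave. Let $T\succ-I$ be Hermitian of any size. Diagonalizing $T$ and using (A1) and (A2) gives $F(X\otimes I+H\otimes T)=\tr\varphi(T)$. So \eqref{eq:sub} implies
\[
\tr\varphi(T+Y+Z)+\tr\varphi(T)\le\tr\varphi(T+Y)+\tr\varphi(T+Z)
\]
for all $Y,Z\succeq0$. By \cite[Thm.~1.1]{pas}, a function with this property is analytic and has an operator decreasing derivative. Also $\varphi'\ge0$. By L\"owner's theorem \cite{han}, a nonnegative operator decreasing function on $(-1,\infty)$ has the form $\beta+\int_{(0,1]}s(1+st)^{-1}\dif\nu(s)$. This gives \eqref{eq:line}.

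By \eqref{eq:line}, the left side of \eqref{eq:bound} is at most $\varphi'(0)$. Concavity gives $\varphi'(0)\le2(\varphi(0)-\varphi(-\frac12))$, and $X-H/2\succeq X/2$.
\end{proof}

After rescaling $H$, the lemma shows that $t\mapsto F(X+tH)$ is analytic on $[0,\infty)$ for every $H\succeq0$.

Let $\cA$ be the algebra of complex polynomials in noncommuting self-adjoint letters $\kappa_1,\dots,\kappa_M$. Let $\cA_+$ consist of those without constant term. For a word $w$, write $|w|$ for its length and $w(H)$ for its value at a tuple $H$. Put $r=1/(23M)$.

\begin{lemma}\label{lem:series}
There is a linear functional $\sigma$ on $\cA_+$ with $\sigma(pq)=\sigma(qp)$, $\sigma(p^*)=\overline{\sigma(p)}$ and $|\sigma(w)|\le C\,22^{|w|}$ for some constant $C$, such that
\begin{equation}\label{eq:series}
F_N(\I+H)=F_N(\I)+\sum_{|w|\ge1}\frac{(-1)^{|w|-1}}{|w|}\,\sigma(w)\tr w(H)
\end{equation}
for all $N$ and all $0\preceq H\preceq r\I$.
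\end{lemma}
\begin{proof}
\emph{Smoothness.} Choose a basis of the Hermitian tuples that consists of positive semidefinite tuples. By \eqref{eq:bound} and (A3), each pure derivative $\partial_j^dF_N$ along a basis direction is locally bounded. In particular $F_N$ is continuous. For a smooth cutoff $\chi$, every $\partial_j^d(\chi F_N)$ is bounded with compact support. So the Fourier transform of $\chi F_N$ decays faster than every power, and $F_N$ is smooth.

\emph{Form of the coefficients.} Let $L_d$ be the $d$th derivative of $F_N$ at $\I$, extended complex multilinearly to tuples of arbitrary matrices. Put $P_d(H)=L_d(H,\dots,H)/d!$.

Fix $i_1,\dots,i_d$, and evaluate $L_d$ with its $j$th argument equal to a matrix $Z_j$ in component $i_j$ and zero elsewhere. By (A2), this multilinear form in $Z_1,\dots,Z_d$ is invariant under simultaneous unitary conjugation. By Schur--Weyl duality \cite{pro}, it equals $\sum_\pi c_\pi\tr_\pi(Z_1,\dots,Z_d)$. The sum is over permutations, and $\tr_\pi$ is the product of the traces $\tr(Z_jZ_{\pi(j)}\cdots)$ over the cycles of $\pi$.

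For $N\ge d$, the coefficient $c_\pi$ is the value of the form at the matrix units $Z_j=E_{j,\pi(j)}$. If $\pi$ has several cycles, these units split between two diagonal blocks. The mixed derivative then vanishes by (A1), so $c_\pi=0$. Also by (A1), the form for $N$ is the restriction of the form for $N+1$. The same coefficients therefore serve for all $N$.

Define $\sigma(\kappa_{i_1}\cdots\kappa_{i_d})=(-1)^{d-1}c_{(1\,2\,\cdots\,d)}$. The symmetry of $L_d$, together with invariance under permutation matrices, makes $\sigma$ cyclically invariant. Since $F$ is real, $\sigma(w^*)=\overline{\sigma(w)}$. The $(d-1)!$ cycles of length $d$ contribute equally to $P_d$, so
\begin{equation}\label{eq:Pd}
P_d(H)=\frac{(-1)^{d-1}}{d}\sum_{|w|=d}\sigma(w)\tr w(H).
\end{equation}

\emph{Growth.} By \eqref{eq:bound} and (A1), $|P_d(H)|\le C_1N$ for $0\preceq H\preceq\I$, where $C_1=2(F_1(\I)-F_1(\I/2))$. The polarization formula
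\[
L_d(H^1,\dots,H^d)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}P_d\Big(\sum_{j\in S}H^j\Big)
\]
then bounds $L_d$ by $(2d)^dC_1N$ on positive contractions. Any contraction is a combination of four positive contractions with coefficients $\pm1,\pm\mathrm i$. Hence $|P_d(H)|\le(8e)^dC_1N$ whenever all $\|H_i\|\le1$.

Given $w=\kappa_{i_1}\cdots\kappa_{i_d}$, take $N=d$ and $H_i=\sum_{j:\,i_j=i}E_{j,j+1}$, with indices modulo $d$. Only the rotations of $w$ contribute to \eqref{eq:Pd}, and $P_d(H)=\pm\sigma(w)$. Thus $|\sigma(w)|\le C_1d(8e)^d\le C\,22^d$.

The series \eqref{eq:series} therefore converges absolutely when all $\|H_i\|<1/(22M)$. For $0\preceq H\preceq r\I$ it sums to $F(\I+H)$, by \eqref{eq:line} in the direction $H/r$.
\end{proof}

\begin{lemma}\label{lem:pos}
For all $p\in\cA$ and all $i,j$,
\begin{equation}\label{eq:pos}
\sigma(\kappa_i\,p\,\kappa_j\,p^*)\ge0 .
\end{equation}
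\end{lemma}
\begin{proof}
Let $0\prec H\prec r\I$ and $y,z\in\mathbf C^N$. Differentiate \eqref{eq:series} in the direction $yy^*$ in component $i$ and in the direction $zz^*$ in component $j$. The mixed derivative is
\[
-\sum_{u,v}(-1)^{|u|+|v|}\sigma(\kappa_iu\kappa_jv)\,\big(y^*u(H)z\big)\big(z^*v(H)y\big),
\]
where $u,v$ run over all words, including the empty one. It is nonpositive by \eqref{eq:sub}. This is \eqref{eq:pos} for the series
\begin{equation}\label{eq:p}
p=\sum_u(-1)^{|u|}\big(y^*u(H)z\big)\,u .
\end{equation}

These series lie in the Banach space $\mathcal E$ with norm $\sum_u|p_u|22^{|u|}$, on which the left side of \eqref{eq:pos} is continuous. As $N,H,y,z$ vary, they form a linear subspace: scalars are absorbed in $z$, and sums are realized by direct sums. It remains to show that this subspace is dense.

A continuous functional on $\mathcal E$ has coefficients $\lambda_u=O(22^{|u|})$. If it annihilates all series \eqref{eq:p}, then $\sum_u\lambda_uu(-H)=0$ for all $0\prec H\prec r\I$. By analyticity, the same holds for all small complex tuples. For $w=\kappa_{i_1}\cdots\kappa_{i_d}$, take $H_i=\varepsilon\sum_{j:\,i_j=i}E_{j,j+1}$ of size $d+1$. The $(1,d+1)$ entry of the sum is $(-\varepsilon)^d\lambda_w$. So $\lambda=0$, and the Hahn--Banach theorem gives density.
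\end{proof}

Inequality \eqref{eq:pos} contains two letters more than the inequality $\sigma(q^*q)\ge0$ that we need. The next lemma removes them. Put $\kappa=\kappa_1+\dots+\kappa_M$, and let $\nu$ be the measure of Lemma~\ref{lem:line} for $N=1$ and $X=H=\I$. Comparing \eqref{eq:line} with \eqref{eq:series} gives
\begin{equation}\label{eq:mom}
\sigma(\kappa^d)=\int s^d\dif\nu(s),\qquad d\ge2.
\end{equation}

\begin{lemma}\label{lem:trace}
For all $q\in\cA_+$ and all $i$,
\[
\sigma(q^*\kappa_iq)\ge0,\quad \sigma(q^*q)\ge0,\quad \sigma\big(q^*(1-\kappa)q\big)\ge0 .
\]
Moreover, $q$ is a limit of products $\kappa g(\kappa)q$, with $g$ a real polynomial, in the seminorm $\|q\|=\sigma(q^*q)^{1/2}$.
\end{lemma}
\begin{proof}
The measure $\dif\mu=s^2\dif\nu$ is finite on $[0,1]$ and has no atom at $0$. The forms $B_{ij}(p,p')=\sigma(\kappa_ip\kappa_jp'^*)$ are positive semidefinite by Lemma~\ref{lem:pos}. For a real polynomial $g$, \eqref{eq:mom} gives
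\[
\sum_{i,j}B_{ij}\big(g(\kappa),g(\kappa)\big)=\sigma\big(\kappa^2g(\kappa)^2\big)=\|g\|_{L^2(\mu)}^2 .
\]
A word of length at least two has the form $w=\kappa_ju^*\kappa_i$, and then $\sigma(wg(\kappa))=B_{ij}(g(\kappa),u)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
|\sigma(w\,g(\kappa))|\le C_w\|g\|_{L^2(\mu)}
\end{equation}
for every linear combination $w$ of such words.

Let $h$ be a polynomial that is nonnegative on $[0,1]$. There are real polynomials $g_m$ with $s\,g_m(s)^2\to h(s)$ in $L^2(\mu)$. To find them, approximate $(h(s)/(s+\varepsilon))^{1/2}$ uniformly and let $\varepsilon\to0$, using $\mu(\{0\})=0$.

First take $h=1$. Apply \eqref{eq:pos} to $p=qg_m(\kappa)$ and sum over $j$. This gives $\sigma(q^*\kappa_iq\cdot\kappa g_m(\kappa)^2)\ge0$, and \eqref{eq:cs} gives $\sigma(q^*\kappa_iq)\ge0$ in the limit.

Now take any $h$. Apply the last inequality to $g_m(\kappa)q$ and sum over $i$. This gives $\sigma(qq^*\cdot\kappa g_m(\kappa)^2)\ge0$, and in the limit $\sigma(q^*h(\kappa)q)\ge0$. The choices $h=1$ and $h=1-s$ prove the other two inequalities.

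Finally, $\|q-\kappa g(\kappa)q\|^2=\sigma(qq^*(1-\kappa g(\kappa))^2)$. By \eqref{eq:cs}, this tends to zero if $g$ approximates $1/(s+\varepsilon)$ uniformly and $\varepsilon\to0$.
\end{proof}

\textit{Proof of Theorem \ref{thm:open}:}
Suppose that $F$ is submodular. Give $\cA_+$ the semi-inner product $\langle p,q\rangle=\sigma(q^*p)$. Left multiplication by $\kappa_i$ is symmetric, and Lemma~\ref{lem:trace} gives
\[
0\le\langle\kappa_iq,q\rangle\le\langle\kappa q,q\rangle\le\langle q,q\rangle .
\]
So all left multiplications are bounded. The involution is isometric because $\sigma$ is cyclic. The null vectors thus form a self-adjoint two-sided ideal $\mathcal N$. Products are dense by Lemma~\ref{lem:trace}. These are the axioms for $\cA_+/\mathcal N$ to be a Hilbert algebra.

We use the standard theorem on Hilbert algebras \cite[Part~I, Chs.~5--6]{dix}. It states that the left multiplications $L_p$ generate a von Neumann algebra $\cM$ with a faithful normal semifinite trace $\tau$ satisfying $\tau(L_q^*L_p)=\langle p,q\rangle$. Put $K_i=L_{\kappa_i}\succeq0$ and $K_0=1-L_\kappa\succeq0$. Then
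\begin{equation}\label{eq:match}
\tau\big(w(K_1,\dots,K_M)\big)=\sigma(w),\qquad |w|\ge2 .
\end{equation}
Let $\nu'$ be the spectral distribution of $L_\kappa$ on $(0,1]$ with respect to $\tau$. By \eqref{eq:mom} and \eqref{eq:match}, the finite measures $s^2\dif\nu'$ and $s^2\dif\nu$ have the same moments, so $\nu'=\nu$. Hence $\tau(L_\kappa)=\int s\dif\nu<\infty$, and we have a determinant model.

Set $\gamma_i=\sigma(\kappa_i)-\tau(K_i)$, and let $\tilde F$ be the right side of \eqref{eq:open}, with $c$ chosen so that $\tilde F(\I)=F(\I)$. We have $K(\I+H)=1+\sum_{i\ge1}K_i\otimes H_i$. Expanding the logarithm and using \eqref{eq:match} shows that $\tilde F(\I+H)$ is the series \eqref{eq:series} for small $H$. So $F(\I+H)=\tilde F(\I+H)$ for small $H\succeq0$.

Both functions are analytic along rays with positive semidefinite direction. The rays from $\I$ show that they agree at all $X\succeq\I$. For arbitrary $X\in\cP_N^+$, they agree at $X+t\I$ for $t\ge1$, and hence also at $t=0$. This proves \eqref{eq:open}.

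To see that $\gamma_i\ge0$, take $N=1$ and increase the $i$th component of $\I$ by $t$. The metric increases by $\gamma_it+\tau\log(1+tK_i)$. The second term is $o(t)$ as $t\to\infty$, by dominated convergence. So (A3) forces $\gamma_i\ge0$.

For the converse we follow \cite{csl}. The derivative of $\log\Det K(X)$ in a direction $Y\succeq0$ is
\[
(\tau\otimes\tr)\Big(K(X)^{-1}\sum_{i\ge1}K_i\otimes Y_i\Big).
\]
This is nonnegative and decreasing in $X$, because inversion reverses the operator order. Integration gives (A3) and \eqref{eq:sub}, and (A1) and (A2) are clear. \hfill$\blacksquare$

\subsection{The Rank Term}
We return to real matrices and let $F$ be admissible and submodular on the closed cones. Define
\[
F^\circ(X)=\lim_{\varepsilon\downarrow0}F(X+\varepsilon\I)\ \ge\ F(X).
\]
This metric is finite, admissible and submodular, and it equals $F$ on $\cP_N^+$. It is also continuous. Indeed, if $X'\preceq X+\varepsilon\I$, then \eqref{eq:sub} gives
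\[
F^\circ(X')-F^\circ(X)\le F^\circ(\varepsilon\I)-F^\circ(0),
\]
and the right side tends to zero with $\varepsilon$.

For every determinant model and every $X\in\cP_N$,
\begin{equation}\label{eq:lim}
\log\Det K(X)=\lim_{t\uparrow1}\log\Det K\big(tX+(1-t)\I\big).
\end{equation}
To see this, note that the operator on the right is $1+t(K(X)-1)$, and apply monotone convergence on the parts of the spectrum above and below $1$. It follows that $F^\circ$ is given by \eqref{eq:open} on all of $\cP_N$. Its finiteness at $0$ gives $\tau(\log K_0)>-\infty$. We now study the jump $J=F-F^\circ$.

\begin{lemma}\label{lem:jump}
The function $R(X)=J(X)-J(0)$ is an admissible submodular metric. It depends only on the subspaces $\im X_1,\dots,\im X_M$.
\end{lemma}
\begin{proof}
Conditions (A1) and (A2) are inherited. Taking $Z=\varepsilon\I$ in \eqref{eq:sub} and letting $\varepsilon\downarrow0$ gives $J(X+Y)\ge J(X)$, which is (A3).

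We claim that $J(tX)$ is independent of $t>0$. Fix $t_1,t_2>0$ and let $T=\operatorname{diag}(t_1,t_2)$. For a $2\times2$ matrix $Q\succeq0$, put
\[
\Psi(Q)=\lim_{\varepsilon\downarrow0}F(X\otimes T+\varepsilon\I\otimes Q).
\]
By (A3), $\Psi$ depends only on the range of $Q$. Let $Q_\theta$ be the projection onto the line spanned by $(\cos\theta,\sin\theta)$. By (A1) and (A2),
\begin{align*}
\Psi(0)&=F(t_1X)+F(t_2X),\\
\Psi(Q_0)&=F^\circ(t_1X)+F(t_2X),\\
\Psi(I)&=F^\circ(t_1X)+F^\circ(t_2X).
\end{align*}
For small $\theta\ne0$, the matrix $Q_0+Q_\theta$ has full rank, so \eqref{eq:sub} gives
\[
\Psi(I)+\Psi(0)\le\Psi(Q_0)+\Psi(Q_\theta).
\]
Fix $\lambda>1$. For small $\theta$, the rotation that takes $Q_\theta$ to $Q_0$ takes $T$ to a matrix $\preceq\lambda T$. Hence $\Psi(Q_\theta)\le F^\circ(\lambda t_1X)+F(\lambda t_2X)$. The function $t\mapsto F(tX)$ is monotone and midpoint concave, so it is continuous for $t>0$. Letting $\lambda\downarrow1$ gives $\Psi(I)+\Psi(0)\le2\Psi(Q_0)$, that is, $J(t_1X)\le J(t_2X)$. The claim follows by symmetry.

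Two tuples with the same ranges are each bounded by a multiple of the other. So monotonicity and scale invariance show that $J$ depends only on the ranges. Finally, continuity of $F^\circ$ gives $R(X)=\lim_{t\downarrow0}F(tX)-F(0)$, so $R$ inherits \eqref{eq:sub}.
\end{proof}

\begin{lemma}\label{lem:rank}
There is a rank model with $R(X)=\Rk a(X)$.
\end{lemma}
\begin{proof}
Regard $R$ as a function of tuples $\cV=(\cV_1,\dots,\cV_M)$ of subspaces of a Euclidean space $\cU$. Since $R(0)=0$, it is subadditive, and it is unchanged by isometric embeddings of $\cU$. For $\cU=\R$, let $\rho$ be its value when all $\cV_j=\R$. Let $\rho_i$ be its value when $\cV_i=\R$ and all other components are zero.

\emph{Linear maps do not increase $R$.} Let $T\colon\cU\to\tilde\cU$ be linear, scaled to be a contraction. The map $x\mapsto(Tx,(I-T^TT)^{1/2}x)$ is an isometry into $\tilde\cU\oplus\cU$. Adding $0\oplus\cU$ to each component of the image of $\cV$ gives $T\cV\oplus\cU$. By (A1) and subadditivity,
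\[
R(T\cV)+\rho\dim\cU\le R(\cV)+\rho\dim\cU .
\]
In particular, $R$ is invariant under all linear isomorphisms.

\emph{A codimension.} Put $D(\cU,\cV)=\rho\dim\cU-R(\cV)\ge0$. For a subspace $\cU'\subseteq\cU$, let $\bar\cV$ be the image of $\cV$ in $\cU''=\cU/\cU'$. Then $R(\cV+\cU')=R(\bar\cV)+\rho\dim\cU'$, so
\[
D(\cU,\cV)-D(\cU'',\bar\cV)=R(\cV+\cU')-R(\cV).
\]
The right side is nonnegative. By submodularity it is at most $\rho\dim\cU'-R(\cV\cap\cU')$. Thus
\begin{equation}\label{eq:D}
0\le D(\cU,\cV)-D(\cU'',\bar\cV)\le D(\cU',\cV\cap\cU').
\end{equation}

\emph{The algebra.} Let $\Lambda$ have the basis $e_0,\dots,e_M$, $a_1,\dots,a_M$, where the $e_j$ are orthogonal idempotents with sum $1$ and $a_i=e_ia_ie_0$. A left module $\cY$ is the same as a family of linear maps $\pi_i\colon\cU\to\cY_i$, with $\cU=e_0\cY$, $\cY_i=e_i\cY$ and $\pi_i$ the action of $a_i$. Define
\[
\delta(\cY)=D\big(\cU,(\ker\pi_i)_i\big)+\sum_i\rho_i\dim\coker\pi_i .
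\]
This is nonnegative and adds over direct sums.

Consider a short exact sequence $0\to\cY'\to\cY\to\cY''\to0$. Write $\cV',\cV,\cV''$ for the three tuples of kernels, and $n_i',n_i,n_i''$ for the dimensions of the cokernels. Then $\cV'=\cV\cap\cU'$ and $n_i''\le n_i$. The space $\bar\cV_i$ lies in $\cV_i''$, with some codimension $m_i$, and the snake lemma gives $n_i=n_i'+n_i''-m_i$. By monotonicity and subadditivity of $R$,
\[
0\le D(\cU'',\bar\cV)-D(\cU'',\cV'')\le\sum_i\rho_im_i .
\]
Combining these facts with \eqref{eq:D} gives \eqref{eq:syl} for short exact sequences. In the general case, replace $\cY'$ by its image in $\cY$. This is a quotient of $\cY'$, so $\delta$ does not increase.

Finally, $\cR(X)$ is spanned by the rows $a_iv^T$ with $v\in\im X_i$, and it lies in the summand $(\Lambda e_0)^N$ of $\Lambda^N$. That summand has $\cU=\cY_i=\R^N$ and $\pi_i=I$, so $\delta=\rho N$. Its quotient by $\cR(X)$ has $\cY_i=\R^N/\im X_i$, so $\delta=\rho N-R(X)$. The difference is $\Rk a(X)=R(X)$.
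\end{proof}

\textit{Proof of Theorem \ref{thm:main}:}
If $F$ is submodular, then $F_N=F_N^\circ+NJ_1(0)+R$. The formula for $F^\circ$ and Lemma~\ref{lem:rank} give \eqref{eq:main}.

Conversely, the trace and determinant terms are admissible and submodular by Theorem~\ref{thm:open} and \eqref{eq:lim}. They are finite because $\tau(\log K_0)>-\infty$. The rank term is clearly admissible, and $\cR(X+Y)=\cR(X)+\cR(Y)$. With $\cY_X=\Lambda^N/\cR(X)$, the sequence
\[
\cY_X\to\cY_{X+Y}\oplus\cY_{X+Z}\to\cY_{X+Y+Z}\to0
\]
is exact. The second inequality in \eqref{eq:syl} is then \eqref{eq:sub} for the rank term. \hfill$\blacksquare$

\section{Consequences and Illustrative Examples}
\subsection{Concavity and growth}
Concavity does not imply submodularity \cite{csl}. The opposite implication does hold. In addition, much of a submodular metric is decided by scaling all gains of a single copy of the plant together.

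\begin{corollary}\label{cor:growth}
Let $F$ be admissible and submodular on $\cP_N^+$, and put $\varphi(t)=F_1(t\I)$.
\begin{enumerate}
\item Every $F_N$ is concave and real analytic.
\item If $\varphi$ is bounded above, every $F_N$ is constant.
\item If $\varphi$ is rational, then $F_N=cN+\sum_i\gamma_i\tr X_i$.
\item There is $C$ with $\varphi(t)\ge-C(1+\log\frac1t)$ for $0<t\le1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The second derivative of $\log\Det K(X)$ in a direction $H$ is $-(\tau\otimes\tr)(G^2)\le0$, where $G$ is the self-adjoint operator $K(X)^{-1/2}(\sum_{i\ge1}K_i\otimes H_i)K(X)^{-1/2}$. This gives 1). Next,
\[
\varphi(t)=c+t\sum_i\gamma_i+\int\log(1-s+st)\dif\nu(s),
\]
where $\nu$ is the spectral distribution of $K_1+\dots+K_M$. Unless all these operators vanish, the integral tends to infinity and is $o(t)$ as $t\to\infty$. No bounded or rational function behaves this way, which gives 2) and 3). For 4), the integrand is at least $-2s$ when $s<\frac12$ and at least $\log t$ when $s\ge\frac12$. Both $\int s\dif\nu$ and $\nu([\frac12,1])$ are finite.
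\end{proof}

Part 2) applies to the negative of any nonnegative admissible cost. This includes the average control energy, the LQR cost and, by duality, the Kalman mean square error. For \emph{every} plant on which such a cost depends on the positive gains at all, diminishing returns fails on finitely many copies of that plant. If the cost is continuous in the system data, the failure persists under small perturbations, so it does not rely on exactly repeated eigenvalues.

For example, take two copies of $\dot x=-x/2+u$, so that $W_c=BB^T$, with installed columns $(10,0)^T$ and $(0,1)^T$. The column $(100,3)^T$ lowers $\tr W_c^{-1}$ by $1/11$. If $(100,0)^T$ has been added first, the same column lowers it by more than $9/11$.

\subsection{Metrics given by closed formulas}
For metrics built from Lyapunov solutions by matrix algebra, ordinary determinants suffice.

\begin{corollary}\label{cor:finite}
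Let $F$ be admissible and submodular on $\cP_N^+$. Suppose that near $\I$ each gradient $\nabla_{X_i}F_N$ is given, for all $N$, by one noncommutative rational expression in $X$ that is defined at $\I$. Then the determinant term of \eqref{eq:open} can be written as a finite sum
\[
\sum_l\alpha_l\log\det\Big(K_0^{(l)}\otimes I+\sum_{i\ge1}K_i^{(l)}\otimes X_i\Big),
\]
with $\alpha_l>0$ and positive semidefinite Hermitian matrices $K_i^{(l)}$.
\end{corollary}
\begin{proof}
The complex extension of $F$ is invariant under entrywise conjugation, so $\sigma$ is real on words. By \eqref{eq:series}, the gradient at $\I+H$ is $\sum_w\sigma(\kappa_iw)\,w(-H)$. Real symmetric tuples determine the coefficients of such a series. To see this, use $E_{j,j+1}+E_{j+1,j}$ in place of $E_{j,j+1}$ at the end of the proof of Lemma~\ref{lem:pos}, and take the terms of degree $d$.

So $\sum_w\sigma(\kappa_iw)w$ is a rational series. By Sch\"utzenberger's theorem \cite{br}, its Hankel matrix $[\sigma(\kappa_iuv)]_{u,v}$ has finite rank. The Gram matrix of the words in $\cA_+$ is obtained by stacking submatrices of these $M$ matrices. Hence $\cA_+/\mathcal N$ is finite-dimensional. The algebra $\cM$ is then a finite direct sum of matrix algebras, and $\tau$ is a positive combination of their traces.
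\end{proof}

The hypothesis holds for real linear combinations, with any signs, of traces and log determinants of expressions formed from $W(X)$ and constant weights by sums, products and inverses.

\subsection{Functions of the Gramian}
Let $f$ be a finite, monotone, orthogonally invariant function of positive semidefinite matrices that adds over direct sums. Apply Theorem~\ref{thm:main} with $M=1$ to the scalar plant above. It shows that $f(W_c)$ is submodular for all systems exactly when
\begin{multline*}
f(W)=cn+\gamma\tr W+\rho\rk W\\
+\int_{(0,\infty)}\log\det(I+W/u)\dif m(u),
\end{multline*}
with $\gamma,\rho\ge0$ and a positive measure $m$ for which the integral is finite. Apart from the rank term, this special case is contained in \cite{pas}.

\subsection{A closed-loop metric}
Let $A$ be stable, let $B_0$ be empty, and let $P$ solve \eqref{eq:ric}. Put $G(\omega)=C(\mathrm i\omega I-A)^{-1}B$. The return difference identity \cite{am} reads
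\[
\left|\frac{\det(\mathrm i\omega I-A+BB^TP)}{\det(\mathrm i\omega I-A)}\right|^2=\det(I+GG^*).
\]
Integrating its logarithm gives the classical formula
\[
\tr(B^TPB)=\frac1{2\pi}\int_{\R}\log\det(I+GG^*)\dif\omega .
\]
The left side is the amount by which the optimal controller increases the sum of the decay rates of the poles. The right side comes from a determinant model: $\cM$ consists of bounded matrix functions of frequency, and $\tau=\frac1{2\pi}\int\tr$. So this metric is submodular, although the cost of the same controller is not. For $A=-1$ and $b_1=C=1$, it equals $\sqrt{1+t}-1$ at $X=t$. No finite sum of logarithms and a linear term grows at this rate. Infinite-dimensional algebras are therefore needed in Theorem~\ref{thm:main}.

\subsection{The role of the assumptions}
None of (A1)--(A3) can be dropped. For $M=1$, the functions $\sqrt{\tr X}$, $-\sum_j(1+X_{jj})^{-1}$ and $-\tr X^2$ all satisfy \eqref{eq:sub}. They violate only (A1), only (A2) and only (A3), respectively, and none has the form \eqref{eq:main}. Parallel copies are needed as well, since $-\tr(I+X)^{-1}$ is admissible and satisfies \eqref{eq:sub} for $N=1$. Our results thus concern submodularity that holds for all systems. They do not exclude it on restricted families of networks.

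\section{Conclusion}
We have determined all monotone, additive, orthogonally invariant controllability metrics that are submodular for every system. Each is a sum of a trace, a log determinant and a rank, so the examples of \cite{sl,csl} account for all three ways in which diminishing returns can arise. In particular, reweighting or otherwise modifying a nonnegative energy or closed-loop cost within this class cannot make it submodular unless it stops depending on the gains. It remains open whether every admissible metric that satisfies diminishing returns up to a constant factor is comparable to one of the form \eqref{eq:main}.

\end{document}
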